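# Integer Maximum Flow in Sensor Networks: Hardness at Treewidth Two and a Dichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of sending as many indivisible packets as possible from a set of battery-powered sensors to a base station. Bodlaender, Tan, van Dijk and van Leeuwen solved it on forests and on certain graphs of treewidth two, proved it NP-hard at treewidth three, and left treewidth two open. We settle this case. With one source the problem is polynomial on all graphs of treewidth two. With two sources it is weakly NP-complete, even if the sensors form a path and each also has a link to the base station.

We then classify all minor-closed graph classes, for an unrestricted number of sources. The problem is polynomial on such a class if its 2-connected members have a bounded number of vertices of degree at least three, and NP-complete otherwise. Exactly four minimal families of graphs are responsible for hardness, and three of them have treewidth two.

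## 1 Introduction

A sensor pays for each packet it transmits, and the price depends on the receiver. The amount of data that a network can bring to its base station is therefore a maximum flow with one knapsack constraint per node. For divisible packets this is a linear program (see e.g. Chang and Tassiulas [3]). Bodlaender, Tan, van Dijk and van Leeuwen [2] introduced the version with indivisible packets, the *Integer Max-Flow WSNC problem*, and proved it strongly NP-complete and APX-hard. Nutov [13] subsequently studied its approximation by way of weighted degree constraints.

Our subject is the exact solution of the problem on restricted topologies, for which [2] contains the best results known to us. The problem is easy on forests. It is polynomial if there is a single source $s$ and the graph has treewidth two *after $s$ is joined to the sink*. It is NP-hard at treewidth three, and has a pseudo-polynomial algorithm for every fixed treewidth. General graphs of treewidth two, in particular with several sources, are left as an open problem.

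We determine how far the polynomial cases extend. For one source, the condition on the edge from source to sink can be dropped. A second source, however, makes the problem NP-complete, already on fans, which are outerplanar. On fans with two sources we also exclude, under the Strong Exponential Time Hypothesis, a running time of $U^{1-\varepsilon}$ times a polynomial, where $U$ is the largest battery. The hardness comes from rounding: a sensor with two outgoing arcs computes the floor of a linear function, and a line of such sensors tests congruences.

With many sources, treewidth is thus the wrong measure. Our main theorem gives the right one for minor-closed classes: the number of vertices of degree at least three in a block. If this number is bounded on the class, the problem is polynomial. If not, the class contains all members of one of four families, and each family yields NP-completeness. One family, $K_{3,r}$, comes from the reduction in [2]. The other three have treewidth two.

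We use several earlier ideas. Lagarias [11] proved NP-completeness for monotone integer systems with two variables per inequality, and Eisenbrand and Rothvoß [5] obtained hardness from sums of rounded linear functions. We need a system of a more special form, and construct it directly. Our one-source algorithm starts with the reduction rule of [2] and uses face potentials as in Hassin [8]. The graph-theoretic lemma behind the classification is in the spirit of Oporowski, Oxley and Thomas [14].

Section 2 gives the definitions, and Section 3 the lower bounds. Section 4 treats one source at treewidth two. Section 5 proves the classification.

## 2 Preliminaries

### 2.1 The Model and the Problem

A *network* is a directed graph $G=(N,A)$ with a sink $t$, which has no outgoing arcs, and a set $S\subseteq N-\{t\}$ of sources. Each node $i\ne t$ has a *battery* $E_i\in\mathbb N=\{0,1,\dots\}$, and each arc $ij$ has a positive integer *cost* $e_{ij}$. Numbers are written in binary.

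A *flow* is a function $f:A\to\mathbb N$ with inflow equal to outflow at all nodes outside $S\cup\{t\}$. It is *feasible* if $\sum_j e_{ij}f_{ij}\le E_i$ for all $i\neq t$. Its *value* is the inflow of $t$. The Integer Max-Flow WSNC problem asks for the largest value of a feasible flow. Its decision version is clearly in NP.

Cost zero is also permitted in [2], but adds nothing. If some source has a path of cost zero to $t$, the optimum is infinite. Otherwise it is at most $\Lambda=\sum_iE_i$, and it is unchanged if each cost $e$ becomes $\max\{1,(\Lambda+1)e\}$ and each battery $E$ becomes $(\Lambda+1)E+\Lambda$.

Lowering flow values never violates a battery. Hence we may cancel cycles, and every value below the optimum is attained. We write $x^+=\max\{x,0\}$.

### 2.2 Graph Classes

Graph-theoretic terms refer to the simple undirected graph underlying the network, sink included. See [1] for treewidth and minors. A *block* is a maximal 2-connected subgraph or a cut edge. A *branch vertex* of a graph is a vertex of degree at least three.

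**Definition 1** *The number $\mathrm{br}(G)$ is the largest number of branch vertices of a block of $G$, with degrees counted inside the block.*

**Definition 2** *Let $r\ge3$.*

- *The fan $\mathrm{Fan}_r$ consists of a path on $r$ vertices and an apex adjacent to all of them.*
- *The necklace $\mathrm{Neck}_r$ consists of a cycle of length $r$ and, for each edge of the cycle, a new vertex adjacent to its two ends.*
- *The triangle bundle $\mathrm{Tri}_r$ has vertices $a,b,u_1,\dots,u_r,v_1,\dots,v_r$ and edges $au_i,\ av_i,\ u_iv_i,\ v_ib$ for $1\le i\le r$.*

These graphs have treewidth two. Together with the graphs $K_{3,r}$ they make up the *four families*. In each family, the members are 2-connected, each is a minor of the next, and $\mathrm{br}$ is unbounded.

## 3 Complexity

We first prove an arithmetic lemma, and apply it to fans and necklaces. The other two families are handled by reductions from Subset Sum and Partition. Because of the pseudo-polynomial algorithm of [2], all these hardness results are weak.

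### 3.1 A Cyclic System of Inequalities

The following problem is NP-complete, by Stockmeyer and Meyer [15]; see [6, Problem AN2].

SIMULTANEOUS INCONGRUENCES

INSTANCE: Integers $p_k\ge2$ and $0\le a_k<p_k$, for $k=1,\dots,q$.

QUESTION: Is there an integer $x$ with $x\not\equiv a_k\pmod{p_k}$ for all $k$?

Fix an instance and a positive common multiple $P$ of the moduli, for example their product. Put $m=2q$, $K=q+1$ and $M=2KP$. With $W_k=(k+1)p_k-1$, define

$$
\begin{aligned}
(\alpha_{2k-1},\beta_{2k-1},\gamma_{2k-1})&=\big(W_k,\ k(a_k-1),\ kp_k\big),\\
(\alpha_{2k},\beta_{2k},\gamma_{2k})&=\big((k+1)p_k,\ (k+1)(p_k-1-a_k),\ W_k\big).
\end{aligned}
$$

Then $\alpha_i>\gamma_i\ge1$ and $\beta_i>-M$ for all $i$. Consider the following system in integers $d_0,\dots,d_m$:

$$\gamma_id_i\le\alpha_id_{i-1}+\beta_i\qquad(1\le i\le m),\tag{1}$$

$$Kd_0\le d_m.\tag{2}$$

**Lemma 3** *If (1) and (2) have an integer solution, then the incongruences have a solution. If the incongruences have a solution, then (1) has an integer solution with*

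$$0\le d_0\le d_1\le\dots\le d_m=Kd_0\le M.\tag{3}$$

**PROOF.** Let $g_i(d)=\lfloor(\alpha_id+\beta_i)/\gamma_i\rfloor$, so that (1) reads $d_i\le g_i(d_{i-1})$. Since $\alpha_i>\gamma_i$, each $g_i$ is strictly increasing on the integers.

Fix $k$ and drop the index from $p_k,a_k,W_k$. For an integer $x$, let $\rho\in\{0,\dots,p-1\}$ be the remainder of $a-1-x$ modulo $p$. Then

$$g_{2k-1}(kx)=(k+1)x+\Big\lfloor\frac{a-1-x}{p}\Big\rfloor=\frac{Wx+a-1-\rho}{p}.\tag{4}$$

Substitution gives

$$g_{2k}(g_{2k-1}(kx))=(k+1)x+\Big\lfloor\frac{(k+1)(p-2-\rho)}{W}\Big\rfloor .$$

If $x\not\equiv a\pmod p$, then $\rho\le p-2$ and the last numerator lies in $[0,W)$. If $x\equiv a\pmod p$, the numerator is $-(k+1)$, which lies in $[-W,0)$. Therefore

$$g_{2k}(g_{2k-1}(kx))=\begin{cases}(k+1)x&\text{if }x\not\equiv a_k\pmod{p_k},\\ (k+1)x-1&\text{otherwise.}\end{cases}\tag{5}$$

Take a solution of (1) and (2), and put $x=d_0$. By (5) and induction, $d_{2k}\le(k+1)x$ for all $k$. If $x$ violates the $k$th incongruence, this inequality is strict for $k$. It stays strict for all later indices, because the $g_i$ are strictly increasing. That would contradict (2), so $x$ solves the incongruences.

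Conversely, if the incongruences have a solution, they have one with $P\le x<2P$. Put $d_0=x$ and $d_i=g_i(d_{i-1})$. By (5), $d_{2k}=(k+1)x$. As $x\ge p_k$, the floor in (4) lies between $-x$ and $0$, so $kx\le d_{2k-1}\le(k+1)x$. This gives (3). $\square$

### 3.2 Fans

**Theorem 4** *The Integer Max-Flow WSNC problem is NP-complete on fans with two sources, even if the sink is the apex and the network is acyclic.*

**PROOF.** The sensors form a path $v_1,\dots,v_m,w,s$, and each has an arc to $t$. The sources are the two ends $v_1$ and $s$. Write $v_{m+1}=w$. The arcs and batteries are as follows.

| Node | Arc along the path | Cost of the arc to $t$ | Battery |
|---|---|---|---|
| $v_i$ | to $v_{i+1}$, cost $\alpha_i-\gamma_i$ | $\alpha_i$ | $(\alpha_i-\gamma_i)M+\beta_i$ |
| $w$ | none | $1$ | $M$ |
| $s$ | to $w$, cost $K-1$ | $K$ | $KM$ |

We claim that $2M$ packets can be delivered exactly when the incongruences have a solution.

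Given a flow, let $M-d_0$ be the outflow of $v_1$, and let $M-d_i$ be the flow on $v_iv_{i+1}$. Then $v_i$ sends $d_i-d_{i-1}$ packets to $t$, and spends

$$\alpha_i(d_i-d_{i-1})+(\alpha_i-\gamma_i)(M-d_i)=(\alpha_i-\gamma_i)M+\gamma_id_i-\alpha_id_{i-1}.$$

So the battery constraints of $v_1,\dots,v_m$ are precisely (1).

Let $s$ send $y$ packets to $w$ and $z$ packets to $t$. The constraint of $w$ is $y\le d_m$, and that of $s$ is $K(y+z)\le KM+y$. The value of a feasible flow is therefore

$$M-d_0+y+z\le 2M+\frac{d_m-Kd_0}{K}.$$

A value of at least $2M$ implies (2), and Lemma 3 gives a solution of the incongruences.

Conversely, take integers satisfying (1) and (3), and put $y=Kd_0$ and $z=M-(K-1)d_0$. By (3), all the flow values above are non-negative. All batteries are respected, and the value is $2M$. $\square$

**Corollary 5** *With a single source, the problem is NP-complete on graphs that have treewidth two after the deletion of one edge.*

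**PROOF.** Add a node with battery $2M$ and arcs of cost 1 to $v_1$ and $s$, and make it the only source. Deleting one of its edges leaves a fan with a pendant vertex. $\square$

The Strong Exponential Time Hypothesis (SETH) [9] states that for every $\varepsilon>0$ there is a $c$ such that $c$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.

**Corollary 6** *Theorem 4 holds even if the costs are written in unary. Under SETH, there is no $\varepsilon>0$ for which fans with two sources can be solved in time $U^{1-\varepsilon}L^{O(1)}$, where $U$ is the largest battery and $L$ is the input length.*

**PROOF.** We use the Chinese remainder encoding of [15], with several variables per prime. Fix $c$ and take a $c$-CNF formula with $\nu$ variables and distinct clauses. Let $\lambda=\lceil2\log_2\nu\rceil$. Divide the variables into $\lceil\nu/\lambda\rceil$ groups of size at most $\lambda$, and give each group its own prime between $2^\lambda$ and $2^{\lambda+1}$. For large $\nu$ there are enough such primes, by the prime number theorem.

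An integer $x$ assigns to each group the lowest bits of the remainder of $x$ modulo the prime of that group. Every truth assignment arises in this way. For each clause, take the product of the primes of the groups it meets, and forbid all residues modulo this product that falsify the clause. These incongruences are solvable exactly when the formula is satisfiable.

Both $q$ and the moduli are $\nu^{O(c)}$, and hence so are the costs and $L$. With $c=3$ this proves the first claim. For $P$ we take the product of all the primes, which is at most $2^{(\lambda+1)(\nu/\lambda+1)}$. Thus $U\le2^{\nu+o(\nu)}$ for every fixed $c$, and the second claim follows. $\square$

### 3.3 Necklaces

In the next construction the packets traverse system (1) in the opposite direction, and no vertex has degree more than four.

**Theorem 7** *The Integer Max-Flow WSNC problem is NP-complete on subgraphs of necklaces.*

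**PROOF.** Take nodes $h_0=t,h_1,\dots,h_m$ and sources $s,u_1,\dots,u_m$. Put $M_i=(m+1-i)M$. For $1\le i\le m$ use the following data.

| Node | Outgoing arcs | Battery |
|---|---|---|
| $h_i$ | to $h_{i-1}$, cost $1$ | $M_i$ |
| $u_i$ | to $h_i$, cost $\gamma_i$; to $h_{i-1}$, cost $\alpha_i$ | $\alpha_iM+\beta_i$ |
| $s$ | to $h_m$, cost $1$; to $t$, cost $K$ | $M$ |

The graph is a subgraph of $\mathrm{Neck}_{m+2}$. We ask for a flow of value $M_0$.

Given a feasible flow, let $u_i$ send $y_i$ packets to $h_i$ and $z_i$ packets to $h_{i-1}$. Define

$$d_m=M-f_{sh_m},\qquad d_{i-1}=M_{i-1}-f_{h_ih_{i-1}}-z_i .$$

For $i\ge1$, node $h_i$ receives and forwards $M_i-d_i+y_i$ packets. Hence $y_i\le d_i$ and $z_i=M+d_i-y_i-d_{i-1}$. The battery constraint of $u_i$ becomes

$$\gamma_iy_i+\alpha_i(d_i-y_i)\le\alpha_id_{i-1}+\beta_i .$$

The left side is at least $\gamma_id_i$, so (1) holds. The battery of $s$ gives $Kf_{st}\le d_m$, and the value of the flow is $M_0-d_0+f_{st}$. A value of at least $M_0$ therefore implies (2).

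Conversely, suppose that (1) and (3) hold. Put

$$f_{sh_m}=M-d_m,\quad f_{st}=d_0,\quad y_i=d_i,\quad z_i=M-d_{i-1},\quad f_{h_ih_{i-1}}=M_i.$$

This is a feasible flow of value $M_0$. Lemma 3 completes the proof. $\square$

### 3.4 Triangle Bundles and $K_{3,r}$

**Theorem 8** *The Integer Max-Flow WSNC problem is NP-complete on minors of triangle bundles.*

**PROOF.** We reduce from Subset Sum [6], with numbers $p_1,\dots,p_r$ and target $Q$. After doubling everything we have $p_i\ge2$. The graph is $\mathrm{Tri}_r$ with the additional edge $ab$, which is a minor of $\mathrm{Tri}_{r+1}$. The sink is $t=a$, and the sources are the $u_i$.

| Node | Outgoing arcs | Battery |
|---|---|---|
| $u_i$ | to $v_i$, cost $p_i-1$; to $t$, cost $2p_i-1$ | $2p_i(p_i-1)$ |
| $v_i$ | to $b$, cost $1$; to $t$, cost $2p_i$ | $2p_i$ |
| $b$ | to $t$, cost $1$ | $2Q$ |

In a feasible flow, let $x_i,y_i,z_i$ be the values on $u_iv_i$, $v_ib$ and $u_it$. The constraint of $u_i$ is

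$$x_i+2z_i+\frac{z_i}{p_i-1}\le2p_i.\tag{6}$$

We claim that $x_i+z_i\le p_i+y_i/2$, with equality only if $y_i\in\{0,2p_i\}$. If $v_i$ sends a packet to $t$, this exhausts its battery. Then $x_i=1$ and $y_i=0$, and (6) gives $z_i\le p_i-1$. Otherwise $x_i=y_i$, and the claimed inequality reads $x_i+2z_i\le2p_i$. It follows from (6), and equality forces $z_i=0$ and $x_i=2p_i$.

Since $\sum y_i\le2Q$, the value $\sum(x_i+z_i)$ is at most $\sum p_i+Q$. If it equals this bound, the numbers $p_i$ with $y_i=2p_i$ add up to $Q$.

Conversely, given a subset with sum $Q$, let $(x_i,y_i,z_i)$ be $(2p_i,2p_i,0)$ for its members and $(1,0,p_i-1)$ for the other indices. This determines a feasible flow of value $\sum p_i+Q$. $\square$

The last family is covered by the reduction of [2, Theorem 22], with its common source removed.

**Proposition 9 (Bodlaender et al. [2])** *The Integer Max-Flow WSNC problem is NP-complete on the graphs $K_{3,r}$.*

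**PROOF.** Let $p_1,\dots,p_r$ be a Partition instance with sum $2Q$. Two sources with battery $Q$ each have an arc of cost $p_i$ to a node $w_i$, for every $i$. Each $w_i$ has battery 1 and an arc of cost 1 to $t$. The flows of value $r$ correspond to the partitions into two sets of sum $Q$. $\square$

## 4 Graphs of Treewidth Two with One Source

The second source in Theorem 4 and the extra edge in Corollary 5 are both necessary, unless P=NP.

**Theorem 10** *With a single source $s$, the Integer Max-Flow WSNC problem can be solved in polynomial time on graphs of treewidth at most two.*

**PROOF.** We work with more general costs. Sending $x$ packets from $i$ to $j$ costs $\varphi_{ij}(x)$, where $\varphi_{ij}:\mathbb N\to\mathbb N\cup\{\infty\}$ is convex and non-decreasing, and $\varphi_{ij}(0)=0$. Convexity includes the requirement that the finite values occur on an interval. Initially $\varphi_{ij}(x)=e_{ij}x$ for an arc $ij$. For a missing arc, $\varphi_{ij}(x)=\infty$ when $x>0$.

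Functions are stored as lists of linear pieces. The *convolution* $x\mapsto\min_y(\varphi(y)+\psi(x-y))$ of two convex functions is convex, and is obtained by merging their pieces in order of slope.

**Reduction to a strip.** The rule of [2, Section 4.1] removes a node $i\notin\{s,t\}$ that has exactly two neighbours $j,k$. In our notation it is as follows. Set $\varphi_{ji}(x)=\infty$ whenever $\varphi_{ik}(x)>E_i$, and replace $\varphi_{jk}$ by its convolution with this function. Do the same with $j$ and $k$ exchanged, and delete $i$. The optimum is preserved, because an acyclic flow moves packets between $j$ and $k$, directly or through $i$, in one direction only. The total number of linear pieces does not grow.

Add edges without arcs until the graph is a 2-tree (see [1]), and apply the rule as long as possible. If just the edge $st$ remains, we are done. Otherwise we have a 2-tree with at least four vertices, in which only $s$ and $t$ have degree two.

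Such a graph is a *strip*, by which we mean that it is built as follows. Begin with a triangle $sa_1b_1$. Given the *rung* $a_jb_j$, add a vertex adjacent to both of its ends, and let it replace one of them to form the rung $a_{j+1}b_{j+1}$. Finally join $t$ to both ends of the last rung $a_rb_r$.

This is clear for four vertices. For the induction step, recall that in a 2-tree with at least four vertices there are at least two vertices of degree two, and no two of them are adjacent. So after deleting $t$, exactly one of its two neighbours has degree two. By induction the rest is a strip ending in that neighbour, and $t$ extends it.

**Potentials.** Fix a value $F$. The vertices $a_j$ form the *upper path* from $s$ to $t$, and the vertices $b_j$ form the *lower path*. Number the triangles $\Delta_0,\dots,\Delta_r$ from $s$ to $t$.

Given a flow of value $F$, let $\pi_0$ be the net flow from $s$ to $b_1$, and let $\pi_j-\pi_{j-1}$ be the net flow from $a_j$ to $b_j$. By conservation, an edge of $\Delta_j$ on the lower path carries net flow $\pi_j$ towards $t$, and one on the upper path carries $F-\pi_j$. Conversely, these formulas turn every integer sequence in $[0,F]$ into a flow of value $F$.

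Replace each $\pi_j$ by the nearest point of $[0,F]$. Every net flow is a difference of two of the numbers $0,F,\pi_0,\dots,\pi_r$, so none is reversed and none grows in absolute value. We may thus require $0\le\pi_j\le F$.

The flow can now be viewed as a process. The $F$ packets are distributed over the two ends of a rung, and some of them cross it. Then the end that is replaced hands all its packets to its successor, and takes no further part.

**The sweep.** Consider the moment just before a rung is used. Let $q$ be its new end, which has spent nothing yet, and let $p$ be its other end. For the first rung choose the names arbitrarily. For $0\le x\le F$, let $\theta(x)$ be the least energy spent so far by $p$, over all choices that place $x$ packets at $q$ and respect the batteries of $s$ and of all replaced nodes. We maintain the following invariant.

*The function $\theta$ is finite exactly on an interval $[\ell,u]$, on which it is convex and non-decreasing.*

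If the interval is ever empty, $F$ is infeasible. At the first rung, $\theta$ is zero on the interval defined by $\varphi_{sq}(x)+\varphi_{sp}(F-x)\le E_s$, and infinite elsewhere.

Suppose that $q$ holds $x$ packets before the rung is used and $y$ packets afterwards. Then $p$ and $q$ have spent

$$\theta(x)+\varphi_{pq}((y-x)^+)\qquad\text{and}\qquad\varphi_{qp}((x-y)^+).$$

For given $y$, one choice of $x\in[\ell,u]$ minimizes both amounts. If $y<\ell$, it is $x=\ell$. If $y\ge\ell$, no $x>y$ is better than $x=y$ in either amount, and for $x\le y$ the second amount is zero. The minima are

$$(\theta_p(y),\theta_q(y))=\begin{cases}\big(\theta(\ell),\ \varphi_{qp}(\ell-y)\big)&\text{if }y<\ell,\\[2pt] \big(\min_{\ell\le x\le y}\,(\theta(x)+\varphi_{pq}(y-x)),\ 0\big)&\text{if }y\ge\ell.\end{cases}$$

The function $\theta_p$ is a convolution of convex non-decreasing functions, continued to the left as a constant. So it is convex and non-decreasing. The function $\theta_q$ is convex and non-increasing.

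If $q$ is replaced by $q'$, the admissible $y\in[0,F]$ are those with

$$\theta_q(y)+\varphi_{qq'}(y)\le E_q.\tag{7}$$

They form an interval, and the next function $\theta$ is the restriction of $\theta_p$ to it. If $p$ is replaced by $p'$, the admissible $y$ are those with

$$\theta_p(y)+\varphi_{pp'}(F-y)\le E_p.\tag{8}$$

They again form an interval, and for these $y$ the next function maps $F-y$ to $\theta_q(y)$. In both cases the invariant is preserved. At the last rung, $F$ is feasible exactly when some $y$ satisfies both (7) and (8) with $p'=q'=t$.

A step increases the number of linear pieces by at most a constant plus the number of pieces belonging to the rung. All slopes and breakpoints are integers of polynomial length. The sweep thus takes polynomial time, and binary search over $0\le F\le E_s$ finds the optimum. $\square$

## 5 Minor-Closed Classes

We return to an arbitrary number of sources. We give an algorithm for graphs with small $\mathrm{br}(G)$, and then show that large $\mathrm{br}(G)$ forces a large minor from one of the four families.

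### 5.1 Blocks with Few Branch Vertices

**Theorem 11** *The Integer Max-Flow WSNC problem can be solved in time $h(\mathrm{br}(G))\cdot L^{O(1)}$, where $h$ is a computable function and $L$ is the input length.*

A block with few branch vertices can still have arbitrarily many parallel paths, each with many sources. We will describe all the paths between two vertices by six integer variables.

We first relax conservation. Give every node $i\ne t$ a *supply* $\mu_i\in\mathbb N$, and require only that its outflow exceeds its inflow by at most $\mu_i$. Packets may thus be discarded. By cancelling cycles, decomposing into paths and keeping only the paths that end in $t$, we can make any solution *clean*: acyclic, without discarding, and of the same value. The original problem is the case with $\mu_i=E_i$ at sources and $\mu_i=0$ elsewhere.

We also set $E_t=0$, and add every missing reverse arc $ij$ with cost $E_i+1$. No feasible flow uses these arcs. The *capacity* of an arc $ij$ is $\lfloor E_i/e_{ij}\rfloor$.

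Call a convex polygon in $\mathbb R^2_{\ge0}$ *monotone* if it is closed under decreasing coordinates within $\mathbb R^2_{\ge0}$. It may be a segment or a point. The convex hull of its integer points, its *integer hull*, is again monotone. The integer hull of a rational polygon can be computed in polynomial time [7].

**Lemma 12** *Let $P_1,\dots,P_n$ be monotone polygons with integer vertices. Every integer point of the Minkowski sum $P_1+\dots+P_n$ is a sum of integer points, one from each $P_i$. The Minkowski sum can be computed in polynomial time.*

**PROOF.** Write $P_i=\{(x,y):0\le x\le X_i,\ 0\le y\le H_i(x)\}$. Here $H_i$ is concave and piecewise linear, and the ends of its pieces are integer points. The upper boundary of the sum is

$$H(x)=\max\Big\{\sum H_i(x_i):\ \sum x_i=x,\ 0\le x_i\le X_i\Big\}.$$

It is found by taking all pieces in order of decreasing slope.

Let $(x,y)$ be an integer point of the sum. In this greedy solution for $H(x)$, all but at most one of the points $(x_i,H_i(x_i))$ are integral. As $x$ is an integer, all $x_i$ are integers, and

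$$\sum\lfloor H_i(x_i)\rfloor=\lfloor H(x)\rfloor\ge y.$$

So there are integers $0\le y_i\le H_i(x_i)$ with sum $y$. $\square$

A *thread* is a path $a=w_0,w_1,\dots,w_r,w_{r+1}=b$, with $r\ge0$ and $a\ne b$, whose inner nodes have degree two and differ from $t$. A *local flow* assigns non-negative values to the arcs of the thread, subject to their capacities and to the supplies and batteries of the inner nodes. It is *closed* if $a$ and $b$ send nothing. Let $D$ be the set of pairs $(x,y)\in\mathbb N^2$ such that some closed integer local flow brings at least $x$ packets to $a$ and at least $y$ packets to $b$.

For $0\le j\le r$, let $c_j$ be the capacity of $w_jw_{j+1}$, and put

$$\sigma_j=\mu_{w_{j+1}}+\dots+\mu_{w_r},\qquad\tau_j=\min_{j\le l\le r}(c_l+\sigma_l).$$

Suppose that $w_j$ sends $\eta\le c_j$ packets towards $b$, and the later nodes send only in that direction. The largest amount that can reach $b$ is then

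$$\min\{\eta+\sigma_j,\ \tau_j\}.\tag{9}$$

This follows by induction, with every node forwarding as much as it can. It holds for real flows, and the amount is attained by an integer flow if $\eta$ is an integer. Define $\sigma'_j$ and $\tau'_j$ symmetrically for the direction from $w_j$ to $a$.

**Lemma 13** *The set $D$ consists of the integer points of a monotone polygon that can be computed in polynomial time.*

**PROOF.** Define $P\subseteq\mathbb R^2_{\ge0}$ like $D$, but with real flows. It is a projection of a polytope, and hence a monotone polygon. Clearly $D\subseteq P$. If $r=0$, both sets are $\{(0,0)\}$, so let $r\ge1$.

For $1\le j\le r$, let $P_j$ be the set of $(x,y)\in[0,\tau_j']\times[0,\tau_j]$ for which $\xi=(x-\sigma'_j)^+$ and $\eta=(y-\sigma_j)^+$ satisfy

$$\xi+\eta\le\mu_{w_j},\qquad e_{w_jw_{j-1}}\,\xi+e_{w_jw_{j+1}}\,\eta\le E_{w_j}.$$

This is a polygon defined by a constant number of linear inequalities. Each of its points is realized by letting $w_j$ send $\xi$ towards $a$ and $\eta$ towards $b$, and applying (9). The capacities allow this, since $\eta\le(\tau_j-\sigma_j)^+\le c_j$, and similarly for $\xi$. For an integer point the flow is integral. Thus $P_j\subseteq P$ and $P_j\cap\mathbb Z^2\subseteq D$.

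Now take a real flow realizing $(x,y)\in P$. Cancel its cycles and keep only the paths that end in $a$ or $b$. The edges used towards $a$ form an initial part of the thread, those used towards $b$ form a final part, and no edge belongs to both. So there is an inner node $w_j$ such that all flow is directed away from $w_j$. By (9), $(x,y)\in P_j$.

Hence $P=\bigcup_jP_j$ and $P\cap\mathbb Z^2=D$. We compute $P$ as the convex hull of the vertices of the $P_j$. $\square$

Packets can also pass through a thread. To *replace* the thread means to delete its arcs and inner nodes, and to insert three independent parts:

- a *generator*, which gives $x$ packets to $a$ and $y$ packets to $b$, for one freely chosen $(x,y)\in D$;
- an arc $ab$ with cost $e_{aw_1}$ that carries at most $\kappa=(\tau_0-\sigma_0)^+$ packets;
- the symmetrically defined arc $ba$.

**Lemma 14** *Replacing a set of edge-disjoint threads does not change the optimum.*

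**PROOF.** In each direction we convert a solution thread by thread. The net inflows of $a$ and $b$ will not decrease, and their energy use will not increase.

Take a clean flow in the original network. If it is closed on the thread, the generator does the same work. Otherwise, by symmetry, let $a$ send $z>0$ packets into the thread. By cleanness every edge of the thread is then used towards $b$ only. By (9), $b$ receives at most

$$\min\{z+\sigma_0,\tau_0\}=\min\{\sigma_0,\tau_0\}+\min\{z,\kappa\}.$$

Choose the point $(0,\min\{\sigma_0,\tau_0\})\in D$ and send $\min\{z,\kappa\}$ packets on the new arc $ab$.

Conversely, suppose that a solution chooses $(x,y)\in D$. After cancellation it uses at most one of the two new arcs, say $ab$, with $z$ packets. The case $z=0$ is immediate. Let $z>0$. Then $\tau_0\ge\sigma_0+z$. Also $x+y\le\sigma_0$, because $\sigma_0$ is the total supply of the inner nodes.

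If $z\le x$, then $(x-z,y+z)$ is an integer point on the segment between $(x,y)\in D$ and $(0,x+y)\in D$. By Lemma 13 it lies in $D$, so a closed local flow suffices. If $z>x$, let $a$ send $z-x\le\kappa\le c_0$ packets into the thread. By (9), $b$ can receive $z-x+\sigma_0\ge y+z$ packets. $\square$

**PROOF of Theorem 11.** We may assume that the graph is connected. Consider an end block $B$ that does not contain $t$, and let $v$ be its cut vertex. In a clean flow, $v$ sends nothing into $B$. So we can solve $B$ with $v$ as its sink, add the optimum to $\mu_v$, and delete $B-v$. Once all blocks contain $t$, we add up their optima. It thus suffices to solve a single block.

Let $Z$ consist of $t$ and the branch vertices of the block, with one further vertex if this is needed to make $|Z|\ge2$. The block has no cut vertex, so its edges split into threads with distinct ends in $Z$ and no inner node in $Z$. Replace all of them.

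For each ordered pair $a,b$ of distinct nodes of $Z$, introduce three non-negative integer variables:

- $x_{ab}$, the number of packets that the generators between $a$ and $b$ give to $a$;
- $z_{ab}$, the total flow on the new arcs from $a$ to $b$;
- $\omega_{ab}$, the energy that $a$ reserves for these arcs.

By Lemmas 12 and 13, the possible pairs $(x_{ab},x_{ba})$ are exactly the integer points of a polygon that is computable in polynomial time. It is the sum of the integer hulls belonging to the threads between $a$ and $b$.

The variable $z_{ab}$ is bounded by the sum of the corresponding values $\kappa$. The cheapest way to send $z_{ab}$ packets fills the arcs in order of cost. Its price is a convex piecewise linear function of $z_{ab}$, so one linear inequality per piece expresses that $\omega_{ab}$ is large enough.

Finally we require $\sum_b\omega_{ab}\le E_a$ for all $a\in Z$, and

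$$\sum_b(z_{ab}-z_{ba}-x_{ab})\le\mu_a\qquad(a\in Z-\{t\}).$$

We maximize $\sum_b(x_{tb}+z_{bt})$. By Lemma 14 this gives the optimum of the block.

The program has polynomial length and at most $3(\mathrm{br}(G)+2)^2$ variables. By Lenstra [12] and Kannan [10], an integer program with $d$ variables can be solved in time $d^{O(d)}$ times a polynomial in its length. $\square$

### 5.2 Unavoidable Minors

**Lemma 15** *For every $r\ge3$ there is a number $n(r)$ such that each 2-connected graph with more than $n(r)$ branch vertices has $\mathrm{Fan}_r$, $\mathrm{Neck}_r$, $\mathrm{Tri}_r$ or $K_{3,r}$ as a minor.*

**PROOF.** Let $G$ be 2-connected with none of these minors, and let $Z$ be its set of branch vertices. We may assume $|Z|\ge3$.

**Branch vertices on a cycle.** Let $C$ be a cycle of $G$. A *bridge* of $C$ is a chord, or a component of $G-V(C)$ together with its edges to $C$. Every bridge meets $C$ in at least two vertices. Define a graph $J$ on $Z\cap V(C)$ by joining two vertices if they lie in a common bridge. Then $J$ has no isolated vertex.

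Suppose that $z$ has $r$ neighbours in $J$. Contract the interiors of all bridges at $z$ into $z$. Now $z$ has $r$ neighbours on the path $C-z$, which gives a $\mathrm{Fan}_r$ minor. So all degrees in $J$ are below $r$.

Take a maximal induced matching of $J$. Every vertex of $J$ is within distance two of a matched vertex, so the matching has at least $|V(J)|/(2r^2)$ edges. As it is induced, its edges come from different bridges. They therefore yield pairwise vertex-disjoint *ears*, that is, paths in bridges that meet $C$ exactly in their two ends.

Number the vertices along $C$, so that each ear spans an interval. Among any $r^2$ intervals, either $r$ have a common point or $r$ are pairwise disjoint.

- In the first case, all left ends of these ears precede all their right ends. Contracting the part of $C$ up to the last left end gives a $\mathrm{Fan}_r$ minor.
- In the second case, each ear forms a cycle with the part of $C$ that it spans. Since $G$ is simple, this cycle contracts to a triangle in which the two ends of the ear remain distinct. Contracting each of the $r$ parts of $C$ between the triangles to a vertex gives $\mathrm{Neck}_r$.

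Hence every cycle contains fewer than $2r^4$ branch vertices.

**The total number.** Let $H$ be the simple graph on $Z$ in which two vertices are adjacent if $G$ has a path between them with no inner vertex in $Z$. Then $H$ is a 2-connected minor of $G$, and its cycles have length below $2r^4$. By Dirac [4], the length of a path in a 2-connected graph is bounded by a function of the length of a longest cycle. So the paths of $H$ have at most $\ell=\ell(r)$ vertices.

A depth-first search tree of $H$ thus has at most $\ell$ levels. It remains to bound the number of children of a vertex $v$, and we may assume there are at least two. Let $X$ be the vertex set of the tree path from the root to $v$. The subtree of each child spans a component of $H-X$, whose neighbourhood $Y\subseteq X$ has at least two vertices. A given $Y$ with $|Y|\ge3$ occurs for fewer than $r$ children, since there is no $K_{3,r}$ minor.

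Let $Y=\{a,b\}$. The subtrees with this neighbourhood lie in different components of $G-\{a,b\}$. Let $R$ be such a component, and let $z$ be a branch vertex in it. By 2-connectivity there is a path $Q$ from $a$ to $b$ through $z$, and its inner vertices lie in $R$. Some edge at $z$ is not on $Q$. As $G-z$ is connected, this edge starts a path $Q'$ from $z$ to another vertex $z'$ of $Q$, with all inner vertices in $R-V(Q)$.

Say that $z'$ lies between $a$ and $z$, possibly at $a$. Then $Q'$ and the part of $Q$ from $z'$ to $z$ form a cycle, which has a third vertex $u$. Contract the part of $Q$ from $a$ to $z'$ into $a$, the cycle to a triangle $auz$, and the part of $Q$ from $z$ to $b$ to an edge. This is one of the parallel pieces of a triangle bundle. If $z'$ lies on the other side, we get the same piece with $a$ and $b$ exchanged.

Among $2r$ such components, $r$ would give the same orientation, and hence a $\mathrm{Tri}_r$ minor. So $v$ has at most $2r\cdot2^\ell$ children, and $|Z|$ is bounded in terms of $r$. $\square$

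### 5.3 The Dichotomy

**Theorem 16** *For a minor-closed class $\mathcal C$ of graphs, the following are equivalent:*

1. *$\mathrm{br}$ is bounded on $\mathcal C$;*
2. *for some $r$, none of $\mathrm{Fan}_r$, $\mathrm{Neck}_r$, $\mathrm{Tri}_r$ and $K_{3,r}$ belongs to $\mathcal C$.*

*If these conditions hold, the Integer Max-Flow WSNC problem, with an unrestricted number of sources, is solvable in polynomial time on $\mathcal C$. Otherwise it is NP-complete on $\mathcal C$.*

**PROOF.** The first condition implies the second, because $\mathrm{br}$ tends to infinity along each of the four families. The second implies the first by Lemma 15, applied to the blocks of the graphs in $\mathcal C$.

If the conditions hold, Theorem 11 applies. If they fail, $\mathcal C$ contains infinitely many members of one family. It then contains all members of that family and all their minors. NP-completeness follows from Theorem 4, Theorem 7, Theorem 8 or Proposition 9. $\square$

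None of the four families can be left out, since no family contains all members of another among its minors. Indeed, only the graphs $K_{3,r}$ have treewidth three. Triangle bundles are not outerplanar, while fans and necklaces are. Fans, necklaces and triangle bundles have large matchings, while $K_{3,r}$ does not. Fans and necklaces have long paths, while triangle bundles do not. Large necklaces have two disjoint cycles, while fans do not. Finally, a 2-connected minor of a necklace is a cycle with triangles on some of its edges, so it has maximum degree at most four and is not a large fan.

## 6 Conclusion

At treewidth two, the Integer Max-Flow WSNC problem is polynomial for one source and weakly NP-complete for two. This answers the question left open in [2]. For an unrestricted number of sources, the algorithm for forests extends to all graphs whose blocks have boundedly many branch vertices. Unless P=NP, it extends to no other minor-closed class.

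Our reductions for necklaces and triangle bundles use many sources. For a fixed number of sources the dividing line among minor-closed classes may therefore lie elsewhere, as Theorem 10 shows for one source. We have not determined it.

## References

[1] H. L. Bodlaender. A partial $k$-arboretum of graphs with bounded treewidth. *Theor. Comp. Sc.*, 209:1–45, 1998.

[2] H. L. Bodlaender, R. B. Tan, T. C. van Dijk, and J. van Leeuwen. Integer maximum flow in wireless sensor networks with energy constraint. Technical Report UU-CS-2008-005, Utrecht University, 2008.

[3] J. Chang and L. Tassiulas. Maximum lifetime routing in wireless sensor networks. *IEEE/ACM Trans. Networking*, 12(4):609–619, 2004.

[4] G. A. Dirac. Some theorems on abstract graphs. *Proc. London Math. Soc. (3)*, 2:69–81, 1952.

[5] F. Eisenbrand and T. Rothvoß. Static-priority real-time scheduling: response time computation is NP-hard. In *Proceedings IEEE Real-Time Systems Symposium*, 2008.

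[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[7] W. Harvey. Computing two-dimensional integer hulls. *SIAM J. Comput.*, 28(6):2285–2299, 1999.

[8] R. Hassin. Maximum flow in $(s,t)$ planar networks. *Inform. Process. Lett.*, 13:107, 1981.

[9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62:367–375, 2001.

[10] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12:415–440, 1987.

[11] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 14:196–209, 1985.

[12] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8:538–548, 1983.

[13] Z. Nutov. Approximating maximum integral flows in wireless sensor networks via weighted-degree constrained $k$-flows. In *Proceedings DIALM-POMC*, 2008.

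[14] B. Oporowski, J. Oxley, and R. Thomas. Typical subgraphs of 3- and 4-connected graphs. *J. Combin. Theory Ser. B*, 57:239–257, 1993.

[15] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings 5th ACM Symposium on Theory of Computing*, pages 1–9, 1973.
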